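# The Exchange Rate Between ε and δ in Private Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Sun, and Zhang showed that the sample complexity of learning a discrete distribution under $(\varepsilon,\delta)$-differential privacy depends on the privacy parameters only through $\varepsilon+\delta$. We ask whether this also holds for Gaussians, and show that it does not. Learning $N(\theta,I_d)$ with bounded mean to total variation distance $\alpha$ takes
$$\Theta\left(\frac{d}{\alpha^2}+\frac{d}{\alpha\big(\varepsilon+\delta\sqrt{\log(e+\alpha/\delta)}\big)}\right)$$
samples whenever $\alpha,\delta\ge \exp(-d^{1/6})$. As $\delta$ decreases further, the factor multiplying $\delta$ saturates at $\sqrt d$, up to a factor $\log d$.

The upper bounds use noise whose tails depend on the data, and they beat the Gaussian mechanism by an unbounded factor. The lower bound comes from a fingerprinting inequality that holds for every $\delta$ and every exponential family.

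## 1 Introduction

Approximate differential privacy has two parameters, and relaxing either one reduces the number of samples an estimator needs. For several problems the two relaxations are worth the same. In hypothesis testing, $(\varepsilon,\delta)$-privacy is equivalent up to constants to pure privacy with parameter $\varepsilon+\delta$ [ASZ18]. The private Assouad lemma of Acharya, Sun, and Zhang [ASZ21] gives the same conclusion for $k$-ary distributions and, up to logarithms, for Bernoulli product distributions. For these classes, raising $\delta$ from $0$ to $\varepsilon$ gains essentially nothing.

Gaussians are missing from this list. As [ASZ21] point out, their lemma loses a polynomial factor there, while the known fingerprinting bound requires $\delta=O(1/n)$. One would guess that this is a limitation of the proofs and that the privacy cost is $d/(\alpha(\varepsilon+\delta))$. We show that the guess is false and find the correct dependence.

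*Differential privacy* [DMNS06]. A randomized estimator $\hat\theta$ on $\mathcal X^n$ is $(\varepsilon,\delta)$-DP if
$$\Pr(\hat\theta(x)\in E)\le e^\varepsilon\Pr(\hat\theta(y)\in E)+\delta$$
for every event $E$ and all datasets $x,y$ that differ in one entry. We take $\varepsilon,\delta\in[0,1]$, not both zero. The case $\varepsilon=0$ is also called total variation stability.

**Setting.** For a class $\mathcal Q$, let $S(\mathcal Q,\alpha,\varepsilon,\delta)$ be the least number of i.i.d. samples with which some $(\varepsilon,\delta)$-DP estimator $\hat q\in\mathcal Q$ achieves $\mathbb E\,d_{TV}(\hat q,q)\le\alpha$ for all $q\in\mathcal Q$. Our main class is $\mathcal G_d=\{N(\theta,I_d):|\theta|\le1\}$, where $|\cdot|$ is the Euclidean norm. Define
$$\tau=\sqrt{\min\{d,\ \log(e+\alpha/\delta)\}}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line, and $W\sim N(0,1)$.

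**Organization.** Section 2 states a general lower bound and an upper bound, and discusses applications and prior work. Sections 3 and 4 treat Gaussians and exponential families. Section 5 proves the two theorems of Section 2, and Section 6 proves the lemmas.

## 2 Results

*An observation.* Suppose that one sample must move the mean of a nearly standard Gaussian output by a small amount $a$. Translating the output costs about $a$ in total variation. Carrying mass $a/(2t)$ from near $-t$ to near $t$ moves the mean equally far and costs only $a/(2t)$. The second method has a large likelihood ratio on a rare event, which $\varepsilon$ forbids and $\delta$ allows. Our theorems show that the largest usable $t$ is about $\tau$.

### 2.1 Fingerprinting for every δ

The following inequality, proved in Section 5.1, applies privacy only to a truncated statistic. The remainder is controlled by the number of possible outputs.

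**Theorem 1.** *Let $p_\theta\propto e^{\langle\theta,s(x)\rangle}p_0(x)$, with $s:\mathcal X\to\mathbb R^d$, be an exponential family whose parameter space contains the ball $|\theta|\le r$ in its interior. Let $\hat v$ be an $(\varepsilon,\delta)$-DP function of $n$ samples with values in a finite set $\mathcal V\subset\mathbb R^d$. Let $\beta$ be the average of $\mathbb E_\theta\langle\hat v,\theta/r\rangle$ over the sphere $|\theta|=r$. Given $M:\mathcal X\to[0,\infty)$, put $R_v=(|\langle v,s\rangle|-M)_+$. Then for some $\theta$ in the ball and all $\lambda>0$,*
$$\frac{\beta d}{r}-\frac{\log|\mathcal V|}{\lambda}\le n\Big(2\varepsilon\max_{v\in\mathcal V}\mathbb E_\theta|\langle v,s\rangle|+2\delta\,\mathbb E_\theta M+\lambda\max_{v\in\mathcal V}\mathbb E_\theta\big[R_v^2e^{\lambda R_v}\big]\Big).\tag{1}$$

### 2.2 Estimators that exploit δ

Our main technical result, proved in Section 5.2, shows that the gain suggested by the observation is compatible with privacy on all datasets.

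**Theorem 2.** *Let $e^{-d^{1/6}}\le\alpha\le1$ and $0<\delta\le\alpha$. There is a $(0,\delta)$-DP estimator with $\mathbb E|\hat\theta-\theta|\le\alpha$ for every $N(\theta,I_d)\in\mathcal G_d$ that uses*
$$O\Big(\frac{d}{\alpha\delta\tau}\Big)\ \text{samples if }\delta\ge e^{-d^{1/6}},\qquad O\Big(\frac{d\log(2\tau)}{\alpha\delta\tau}\Big)\ \text{samples otherwise.}$$

### 2.3 Applications

| Problem | Upper bound | Lower bound |
|---|---|---|
| $k$-ary [ASZ21] | $\frac{k}{\alpha(\varepsilon+\delta)}$ | $\frac{k}{\alpha(\varepsilon+\delta)}$ |
| Gaussian, $\delta\ge e^{-d^{1/6}}$ (Theorem 3) | $\frac{d}{\alpha(\varepsilon+\tau\delta)}$ | $\frac{d}{\alpha(\varepsilon+\tau\delta)}$ |
| Gaussian, any $\delta$ (Theorem 3) | $\frac{d}{\alpha(\varepsilon+\tau\delta/\log 2\tau)}$ | $\frac{d}{\alpha(\varepsilon+\tau\delta)}$ |
| Exponential family, locally (Theorem 5) | $\frac{d}{\alpha(\varepsilon+\delta)}$ | $\frac{d}{\alpha(\varepsilon+\tau_\kappa\delta)}$, with $\tau_\kappa\le\sqrt d$ |

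*Table 1. The privacy term of the sample complexity, up to constants. The theorems specify the range of $\alpha$.*

*When δ starts to help.* The Gaussian lower bound $\Omega(d/(\alpha\varepsilon))$ holds for all $\delta\le\varepsilon/\tau$, with no condition relating $\delta$ to $n$. In the range of the second row, this threshold is sharp. In particular, at $\delta=\varepsilon\ll\alpha$ the sample complexity is smaller than under pure DP by a factor of order $\sqrt{\log(\alpha/\varepsilon)}$.

*A polynomial separation.* When $\varepsilon=0$ and $\delta\to0$, Gaussians need $\sqrt d/(\alpha\delta)$ samples, up to a factor $\log d$. Discrete distributions with the same number of parameters need $d/(\alpha\delta)$. By Theorem 5, these are the two extremes for exponential families.

**Remark.** The gain occurs when $\delta\gg1/n$. Such values give individuals little protection, but they are the ones used in exact machine unlearning [UMR+21]. Our constants are large, and we make no claim about running time. We leave open whether the factor $\log(2\tau)$ and the restriction $\alpha\ge e^{-d^{1/6}}$ can be removed.

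### 2.4 Related and prior work

#### 2.4.1 Estimation under total variation stability

Barber and Duchi [BD14] study minimax estimation under $(0,\delta)$-DP and prove a dimension-free lower bound for means. Ullah et al. [UMR+21, Appendix F] consider subsampling and Gaussian noise for computing means, and raise the possibility that the better of the two is optimal. On $\mathcal G_d$ these methods use $d/(\alpha^2\delta)$ and $d/(\alpha\delta)$ samples. Theorem 2 improves on both, though it does not address their worst-case setting.

Kamath and Ullman [KU20] note that subsampling violates fingerprinting bounds when $\delta$ is large. For $\alpha\le1$, however, subsampling never beats $d/(\alpha(\varepsilon+\delta))$. Wei, Bienstock, and Polychroniadou [WBP26] prove that the Gaussian mechanism is asymptotically optimal among additive-noise mechanisms in high dimension. Our noise depends on the data.

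Our estimators borrow several tools. We test the distance to a bad dataset, as in propose-test-release [DL09]. We filter the data stably, as in FriendlyCore [TCK+22], using a theorem of Censor-Hillel, Haramaty, and Karnin on random greedy independent sets [CHK16]. For the smallest $\delta$ we use Pisier's approximation of the projection onto linear functions [Pis80].

#### 2.4.2 Lower bounds under approximate DP

Fingerprinting was introduced to this setting in [BUV14]. It gives $\widetilde\Omega(d/(\alpha\varepsilon))$ for Gaussians when $\delta=O(1/n)$ [KLSU19], and it extends to exponential families and general scores [KMS22, CWZ23]. The divergence-theorem step in Theorem 1 is from Portella and Harvey [PH24] and Lyu and Talwar [LT24]. Feldman, Lyu, and Talwar [FLT26] obtain $\Omega(d/(\alpha\varepsilon))$ for sufficiently small $\delta$ by an information argument that, like ours, uses a discretized output. What Theorem 1 adds is the sharp dependence on large $\delta$.

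## 3 $(\varepsilon,\delta)$-DP Gaussian estimation

**Theorem 3.** *For $\alpha\le1/100$ and all $d,\varepsilon,\delta$,*
$$S(\mathcal G_d,\alpha,\varepsilon,\delta)=\Omega\Big(\frac d{\alpha^2}+\frac{d}{\alpha(\varepsilon+\tau\delta)}\Big).$$
*This is tight up to constants if $\alpha,\delta\ge e^{-d^{1/6}}$. If only $\alpha\ge e^{-d^{1/6}}$, the corresponding upper bound holds with $\tau/\log(2\tau)$ in place of $\tau$.*

On $\mathcal G_d$ we have $d_{TV}(p_\theta,p_{\theta'})=\Pr(|W|\le|\theta-\theta'|/2)$. Hence, for the Euclidean norm,
$$\tfrac13\|\theta-\theta'\|\le d_{TV}(p_\theta,p_{\theta'})\le\tfrac23\|\theta-\theta'\|.\tag{2}$$

**Upper bound.** Use the better of Theorem 2, when $\delta\le\alpha$, and the following standard application of the exponential mechanism [MT07, BKSW19]. When $\delta>\alpha$, we have $\tau=O(1)$ and the lemma alone suffices.

**Lemma 4.** *Let $\mathcal Q$ be an exponential family indexed by a ball in $\mathbb R^d$ on which (2) holds for some norm. Then $S(\mathcal Q,\alpha,\varepsilon,\delta)=O\big(\frac d{\alpha^2}+\frac d{\alpha(\varepsilon+\delta)}\big)$.*

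**Lower bound.** The term $d/\alpha^2$ is classical. By (2), an accurate estimator satisfies $\mathbb E|\hat\theta-\theta|\le3\alpha$. Set $r=8\alpha$. To obtain $\hat v$, project $\hat\theta/r$ onto the unit ball and round it to a $\frac18$-net of size at most $17^d$. Then $\beta\ge1/2$.

Apply Theorem 1 with $s(x)=x$ and $\lambda=12r\le1$. The left side of (1) is at least $d/(32\alpha)$, and $\mathbb E_\theta|\langle v,s\rangle|\le2$. We use two choices of $M$.

- If $M(x)=|x|$, then $R_v=0$, so $d/\alpha\le Cn(\varepsilon+\delta\sqrt d)$.
- If $M=T+1$ with $T^2=2\log(e+\alpha/\delta)$, then $R_v$ is stochastically dominated by $(|W|-T)_+$. Thus $\lambda\mathbb E[R_v^2e^{\lambda R_v}]\le C\alpha e^{-T^2/2}\le C\delta$, and $d/\alpha\le Cn(\varepsilon+\delta T)$.

The better of the two bounds proves the theorem. ∎

## 4 $(\varepsilon,\delta)$-DP estimation of exponential families

Consider a minimal exponential family of dimension $d$, with $0$ in the interior of its parameter space. Lewis's theorem [Lew78] says that every $d$-dimensional subspace of $L^1$ has a basis $f=(f_1,\dots,f_d)$ with $\int ff^\top/|f|=I/d$. After an affine change of $s$, we may therefore assume
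$$\mathbb E_0s=0,\qquad \mathbb E_0\big[ss^\top/|s|\big]=I/\sqrt d.$$
In particular $\mathbb E_0|s|=\sqrt d$. Put $\kappa=\mathbb E_0|s|^2/d$ and $\tau_\kappa=\sqrt{\min\{d,\log(e+\kappa\alpha/\delta)\}}$.

**Theorem 5.** *Let $\mathcal Q=\{p_\theta:|\theta|\le r_0\}$, where $r_0$ and then $\alpha$ are small enough depending on the family. With absolute implied constants,*
$$\Omega\Big(\frac d{\alpha(\varepsilon+\tau_\kappa\delta)}\Big)\le S(\mathcal Q,\alpha,\varepsilon,\delta)\le O\Big(\frac d{\alpha^2}+\frac d{\alpha(\varepsilon+\delta)}\Big).$$

**Upper bound.** Let $\|v\|=\mathbb E_0|\langle v,s\rangle|$. The map $\theta\mapsto p_\theta\in L^1$ is continuously differentiable, with derivative $v\mapsto\langle v,s\rangle p_0$ at $0$. So (2) holds for small $r_0$, and Lemma 4 applies.

**Lower bound.** By Cauchy–Schwarz, $\|v\|\le|v|$. For a uniformly random unit vector $v$, we have $\mathbb E\|v\|=\sqrt d\,\mathbb E|v_1|\ge3/4$.

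Draw $\theta$ uniformly from the sphere of radius $r=24\alpha$. Given the output $\hat q$, let $\theta'$ be a fresh draw from the posterior, and let $Y$ be the posterior mean. By Jensen's inequality, (2), and the triangle inequality,
$$\mathbb E\|\theta-Y\|\le\mathbb E\|\theta-\theta'\|\le6\alpha=r/4.$$
Hence $\mathbb E|Y|\ge r/2$, and $\mathbb E\langle\theta,\theta'\rangle=\mathbb E|Y|^2\ge r^2/4$.

Take $M=T|s|/\sqrt d$ and $\lambda=64r$. Since $p_\theta/p_0\le e^{r|s|}$ for $|\theta|\le r$,
$$\mathbb E_\theta[R_v^2e^{\lambda R_v}]\le Q(v):=\mathbb E_0[R_v^2e^{65r|s|}]\qquad(|v|\le 1).$$
For uniform $v$, the cap bound $\Pr(\sqrt d\,|v_1|>x)\le2e^{-x^2/2}$ gives $\mathbb E_vR_v^2\le4e^{-T^2/2}|s|^2/d$. For small $\alpha$, the average of $Q$ is therefore at most $8\kappa e^{-T^2/2}$. So the set $G$ of unit vectors with $Q(v)\le128\kappa e^{-T^2/2}$ has measure at least $15/16$.

If $\theta'/r\in G$, let $\hat v$ be the nearest point of a $\frac1{16}$-net contained in $G$. Otherwise let $\hat v=0$. This is post-processing, and $\log|\mathcal V|\le4d$. Since $\theta'/r$ is uniform, $\beta\ge\frac14-\frac1{16}-\frac1{16}=\frac18$. For small $\alpha$ we also have $\mathbb E_\theta|\langle v,s\rangle|\le2$ and $\mathbb E_\theta M\le2T$. Now (1) gives
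$$d/\alpha\le Cn\big(\varepsilon+\delta T+\kappa\alpha e^{-T^2/2}\big).$$
The last term is absent when $T=\sqrt d$, because then $R_v=0$. Take $T^2=\min\{d,2\log(e+\kappa\alpha/\delta)\}$. ∎

## 5 Proofs of the theorems

### 5.1 Proof of the fingerprinting inequality (Theorem 1)

The function $F(\theta)=\mathbb E_\theta\hat v$ is smooth, and
$$\operatorname{div}F(\theta)=\sum_{i=1}^n\mathbb E_\theta\big[\langle\hat v,s(X_i)\rangle-\langle\hat v,s(X')\rangle\big],$$
where $X'\sim p_\theta$ is a fresh sample. By the divergence theorem, the average of $\operatorname{div}F$ over the ball is $\beta d/r$. Fix $\theta$ with $\operatorname{div}F(\theta)\ge\beta d/r$. Write $\langle v,s\rangle=A_v+B_v$, where $A_v$ is the truncation to $[-M,M]$, so that $|B_v|=R_v$.

Let $\hat v'$ be the output when $X_i$ is replaced by $X'$. Then $(\hat v,X')$ and $(\hat v',X_i)$ have the same law. Condition on the samples and apply privacy to the positive and negative parts of $v\mapsto A_v(X_i)$, each of which is at most $M(X_i)$. This gives
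$$\mathbb EA_{\hat v}(X_i)-\mathbb EA_{\hat v'}(X_i)\le(e^\varepsilon-1)\,\mathbb E|A_{\hat v'}(X_i)|+2\delta\,\mathbb EM.$$
Since $\hat v'$ is independent of $X_i$ and $e^\varepsilon-1\le2\varepsilon$, summing over $i$ yields the first two terms on the right of (1).

The contribution of $B$ is at most $\mathbb E\max_{v}\sum_i(B_v(X_i)-\mathbb EB_v)$. For each $v$,
$$\log\mathbb Ee^{\lambda(B_v-\mathbb EB_v)}\le\mathbb E[e^{\lambda B_v}-1-\lambda B_v]\le\lambda^2\,\mathbb E[R_v^2e^{\lambda R_v}].$$
The expected maximum is therefore at most $\lambda^{-1}\log|\mathcal V|+n\lambda\max_v\mathbb E[R_v^2e^{\lambda R_v}]$. ∎

### 5.2 Proof of the upper bound (Theorem 2)

If $\tau=O(1)$, Lemma 4 suffices. So assume that $\tau$, and hence $d$ and $\alpha/\delta$, exceed a large constant.

We construct $(0,C\delta)$-DP estimators with error $C\alpha$, under the hypotheses of the theorem with $e^{-2d^{1/6}}$ in place of $e^{-d^{1/6}}$. Dividing $\alpha$ and $\delta$ by $C$ then gives the theorem. Every output is finally projected onto the unit ball, so events of probability $O(\alpha)$ can be ignored.

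Let $\eta=d^{-1/3}$ and $k=1/\delta$. Call a finite set $A\subset\mathbb R^d$ *spread* if
$$\big|\langle x,y\rangle-d\cdot\mathbb 1\{x=y\}\big|\le\eta d\qquad\text{for all }x,y\in A.$$
Its Gram matrix has norm at most $d(1+\eta|A|)$. Hence, for unit $v$,
$$\sum_{x\in A}\langle v,x\rangle^2\le d(1+\eta|A|),\qquad\Big|\sum_{x\in A}x\Big|^2\le d|A|(1+\eta|A|).\tag{3}$$
By Bernstein's inequality, $n$ samples from a member of $\mathcal G_d$ form a spread set except with probability $2n^2e^{-c\eta^2d}$. This is at most $\alpha$ when $\log n\le Cd^{1/6}$, which holds in both places where we use spread sets.

The next lemma reduces privacy to a statement about well-behaved inputs.

**Lemma 6.** *Let the inputs be either all datasets with the Hamming metric, or all spread sets with the metric $|A\triangle A'|$. Suppose some inputs are designated regular, and each regular input $A$ is assigned a distribution $\mu_A$. Suppose $d_{TV}(\mu_A,\mu_{A'})\le C\delta$ for regular inputs at distance one. Then there is a $(0,C'\delta)$-DP estimator on $(\mathbb R^d)^n$ whose output has law $\mu_X$ whenever the sample $X$ is an input and all inputs within distance $k$ of $X$ are regular.*

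In each construction, $\mu$ depends only on the empirical measure $P$. For regular inputs at distance one, we interpolate $P=(1-u)P_0+uP_1$ and write a dot for $\partial_u$. It suffices to prove $\|\dot\mu\|_1\le C\delta$.

Regular spread sets will have at least $n/2$ points. If the second set has the extra point $x$, and $[x]$ denotes the point mass at $x$, then
$$\dot P=([x]-P)/N\quad\text{for some }N=N(u)\ge n/2.\tag{4}$$

#### 5.2.1 The case $\delta\ge\alpha/d^3$

Set
$$t^2=\tfrac1{96}\log(\alpha/\delta),\qquad B=e^{t^2},\qquad\zeta=B^{-2},\qquad n=\lceil d/(\alpha\delta t)\rceil.$$
Then $t=\Theta(\tau)$, $\delta=\alpha B^{-96}$, and $B^{32}\le d$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\psi(w)$ be the multiple of $\chi(w-t)-\chi(-w-t)$ for which $\mathbb E\psi'(W)=\mathbb E[W\psi(W)]=1$. The multiplier is at most $B$, so $\psi,\psi',\psi''$ have supremum norm and total variation at most $CB$. The function $\psi$ is odd and vanishes on $[-t,t]$, so
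$$\mathbb E|\psi(W)|\le1/t.\tag{5}$$

**The estimator.** For $P$ with mean $m$, define
$$\Psi(g)=\int\psi\Big(\frac{\langle g,x-m\rangle}{\sqrt d}\Big)dP(x),\qquad V(g)=\frac{|g|^2}2-\frac d\alpha\Psi(g)-\langle b,g\rangle.$$
Let $\mu$ be the law of $m+\alpha g/\sqrt d$, where $g$ has density proportional to $e^{-V}$ and $b$ is chosen so that $\mathbb Eg=0$. Since $\Psi$ is bounded, the log-partition function is strictly convex and superlinear in $b$. Thus $b$ exists and is unique, and it is smooth in $u$ by the implicit function theorem.

For a signed measure $\nu$, let
$$\|\nu\|_*=\sup_{G,\ell}\Big|\int_G\ell^2\,d\nu\Big|,$$
where $G$ ranges over half-spaces and $\ell$ over affine functions whose coefficient vector has norm at most one. Call a spread set *regular* if it has at least $n/2$ points and $\|P-N(\theta,I)\|_*\le\alpha B^{-3}$ for some $|\theta|\le1$.

We need two standard facts.

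**Lemma 7.** *If $\hat P$ is the empirical measure of $n\ge d$ samples from $N(\theta,I)\in\mathcal G_d$, then $\|\hat P-N(\theta,I)\|_*\le C\sqrt{d/n}$ with probability at least $1-e^{-d}$.*

**Lemma 8.** *Let $g$ have mean zero and density proportional to $e^{-V}$. Suppose $\|\nabla^2V-I\|\le\zeta$ everywhere, with $d^{-1/2}\le\zeta\le1/2$. Put $R=\nabla V(g)-g$. For every unit vector $e$, we have $\|\langle g,e\rangle\|_{L^4}\le C$, and each of*
$$\|\langle R,e\rangle\|_{L^2},\qquad\|\mathbb Egg^\top-I\|,\qquad d_{TV}(\langle g,e\rangle,W),\qquad\big\||g|/\sqrt d-1\big\|_{L^4}$$
*is at most $C\zeta$.*

**Stability.** Along the interpolation, $\|P-P_0\|_*\le Cd/n\le\alpha B^{-3}$. Polarization gives $|m-\theta|\le\|P-N(\theta,I)\|_*$. Also $\|N(m,I)-N(\theta,I)\|_*\le C|m-\theta|$. Therefore
$$\|P-N(m,I)\|_*\le C\alpha B^{-3}.$$

Define $\Psi_1$ like $\Psi$, with $\psi'$ in place of $\psi$. For unit $v$,
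$$\langle v,\nabla^2V(g)v\rangle=1-\frac1\alpha\int\psi''\Big(\frac{\langle g,x-m\rangle}{\sqrt d}\Big)\langle v,x-m\rangle^2\,dP(x).$$
A function of bounded variation is a signed mixture of indicators of half-lines. Hence replacing $P$ by $N(m,I)$ changes this integral, as well as $\Psi(g)$ and $\Psi_1(g)$, by at most $C\alpha\zeta$. After the replacement, this integral and $\Psi$ vanish because $\psi''$ and $\psi$ are odd, and $\Psi_1$ becomes $\mathbb E\psi'(|g|W/\sqrt d)$. Consequently, for every $g$,
$$\|\nabla^2V-I\|\le C\zeta,\qquad|\Psi|\le C\zeta,\qquad|1-\Psi_1|\le C\zeta+CB\big||g|/\sqrt d-1\big|.\tag{6}$$
So Lemma 8 applies, with $C\zeta$ in place of $\zeta$.

With $x$ and $N$ as in (4), put $y=(x-m)/\sqrt d$ and $\gamma=d/(\alpha N)$. Then $\big||y|-1\big|\le\zeta$ and $\gamma\le2t\delta$. We have $\sqrt d\,\dot m/\alpha=\gamma y$ and, at fixed $g$,
$$N\dot\Psi=\psi(\langle g,y\rangle)-\Psi-\Psi_1\langle g,y\rangle.$$
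Write $\dot b=\gamma b'$. At a fixed output, the derivative of the log-density of $\mu$ is therefore $\gamma(L-\mathbb EL)$, where
$$L=\psi(\langle g,y\rangle)+L_0+\langle b',g\rangle,\qquad L_0=\langle R,y\rangle-\Psi+(1-\Psi_1)\langle g,y\rangle.$$
The term $\langle g,y\rangle$, which is the cost of translating the output, has almost cancelled. Indeed, (6), Lemma 8, and Hölder's inequality give $\|L_0\|_{L^2}\le CB\zeta=C/B$.

It remains to bound $b'$. The mean of $\mu$ is $m$, and differentiating this identity gives $\mathbb E[gL]=y$. Integration by parts gives
$$\mathbb E[g\,\psi(\langle g,y\rangle)]=y\,\mathbb E\psi'(\langle g,y\rangle)-\mathbb E[R\,\psi(\langle g,y\rangle)].$$
By Lemma 8, the right side is within $C/B$ of $y$. Also $|\mathbb E[gL_0]|\le C/B$ and $\mathbb Egg^\top\succeq I/2$. Hence $|b'|\le C/B$.

Using (5) and $d_{TV}(\langle g,y\rangle,W)\le C\zeta$, we conclude that
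$$\|\dot\mu\|_1\le2\gamma\,\mathbb E|L|\le4t\delta\,(1/t+C/B)\le C\delta.$$

**Accuracy.** Suppose the sample is spread and satisfies the bound of Lemma 7. A spread set within distance $k$ of the sample is obtained by removing one spread set and adding another, each of size at most $k\le n/2$. By (3), its empirical measure satisfies
$$\|P-N(\theta,I)\|_*\le C\sqrt{\frac dn}+C\,\frac{d(1+\eta k)+k}{n}\le C\alpha\sqrt t\,B^{-48}+C\alpha t\Big(\delta+\eta+\frac1d\Big)\le\alpha B^{-3}.$$
So it is regular, and the estimator of Lemma 6 draws from $\mu$. Its expected error is at most $|m-\theta|+\alpha\,\mathbb E|g|/\sqrt d\le C\alpha$.

#### 5.2.2 The case $\delta<\alpha/d^3$: construction

There are now enough samples to estimate a smoothed density in $L^1$, and we use the residual of this estimate to shape the noise. The construction has two versions, with $D=1$ and $D=\lceil9\log_2t\rceil$ respectively. Set
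$$t^2=\tfrac1{20}\min\{d,\log(\alpha/\delta)\},\quad\rho=\frac t{\sqrt d},\quad n=\Big\lceil\frac{Dd}{\alpha\delta t}\Big\rceil,\quad\omega=\frac kn,\quad\sigma=D\omega.$$
Again $t=\Theta(\tau)$. Since $n\le d/(\alpha\delta)$ and $\alpha/\delta>d^3$,
$$\alpha/d\le\omega\le\sigma\le\alpha t/d,\qquad t\sigma\le1/20,\qquad n\omega^2\ge d\,e^{6t^2}.\tag{7}$$

Project each sample onto the ball of radius $3\sqrt d$. This leaves spread sets unchanged. Let $\phi_a$ be the density of $N(a,I)$, and let $\phi=\phi_0$. Define the densities
$$q=\int N(\rho x,(1-\rho^2)I)\,dP(x),\qquad q'=\int K_x\,dP(x),\quad K_x=N(2\rho x,(1-4\rho^2)I).$$
From now on, $m$ is the mean of $q$.

The channel $y\mapsto N(y/2,\frac34I)$ sends $q'$ to $q$ and $\phi_{2a}$ to $\phi_a$. Therefore, for every $a$ and every unit $e$,
$$\|q-\phi_a\|_1\le\|q'-\phi_{2a}\|_1,\qquad\|\partial_e(q-\phi_a)\|_1\le\|q'-\phi_{2a}\|_1.\tag{8}$$
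With $\gamma=4\rho^2\le1/5$, Mehler's formula gives
$$\int\frac{K_xK_y}{\phi}=(1-\gamma^2)^{-d/2}\exp\Big(\frac{2\gamma\langle x,y\rangle-\gamma^2(|x|^2+|y|^2)}{2(1-\gamma^2)}\Big).\tag{9}$$

**Lemma 9.** *For $n$ projected samples from $N(\theta,I)\in\mathcal G_d$, with probability $1-O(\alpha)$ we have $\|q'-\phi_{2\rho\theta}\|_1\le\omega/t$ and $|m-\rho\theta|\le\omega/t$.*

Below, $v\sim N(0,I)$, and $\mathbb E$ and $L^p$ refer to $v$. Write $\partial_e^*F=\langle v,e\rangle F-\partial_eF$, so that $\partial_e(\phi F)=-\phi\,\partial_e^*F$. The operator $\partial_e^*$ maps Hermite degree $j$ to degree $j+1$, with norm at most $|e|\sqrt{j+1}$.

**The estimator.** Each version specifies a level $\lambda\in(0,\infty]$ and a linear operator $\Pi$ that fixes linear functions. Let
$$h(v)=q(m+v)/\phi(v)-1,$$
and let $f$ be the truncation of $h$ to $[-\lambda,\lambda]$. Define
$$a=\mathbb E[vf],\qquad H=\frac{\Pi f-\langle a,v\rangle}{\sigma},\qquad z_0=\frac{m+a}\sigma,\qquad w(z_0+v)=\phi(v)(1+H(v)).$$
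In both versions $\mathbb EH=0$, so $\int w=1$. Let $\mu$ be the law of $\sigma z/\rho$, where $z$ has density proportional to $w_+$.

Since $\int w_+\ge1$, the map $w\mapsto\mu$ is $2$-Lipschitz in $L^1$. For stability it thus suffices to prove $\|\dot w\|_1\le C\delta$. The expected error under $\mu$ is at most
$$\rho^{-1}\big(\sigma\,\mathbb E[|v|(1+|H|)]+|m+a-\rho\theta|\big).$$
By (7), on the event of Lemma 9 this is $O(\alpha)$ provided that
$$\mathbb E[|v||H|]\le C\sqrt d\qquad\text{and}\qquad|a|\le Ct\sigma.\tag{10}$$

**The derivative.** The components of $q$ are centered within $3t$ of the origin. So along the interpolation, for unit $e$,
$$\|\dot q\|_1\le C/n,\qquad|\dot m|\le Ct/n,\qquad\int|\langle e,y-m\rangle|\,|\dot q(y)|\,dy\le Ct/n.\tag{11}$$
The components have variance less than one, so $h$, $\nabla h$, and $\dot h$ are bounded. In particular, $f$ is Lipschitz in $(u,v)$ and can be differentiated almost everywhere.

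Let $U=\{|h|<\lambda\}$. From $\dot h=\dot q(m+v)/\phi-\langle v,\dot m\rangle(1+h)+\partial_{\dot m}h$, we obtain
$$J:=\dot f+\langle v,\dot m\rangle=\underbrace{\mathbb 1_U\,\dot q(m+v)/\phi}_{J_1}+\underbrace{\mathbb 1_{U^c}(1+f)\langle v,\dot m\rangle}_{J_2}-\partial_{\dot m}^*f.$$
Differentiating $w$ at a fixed point gives $\dot w(z_0+v)/\phi=\langle v,\dot z_0\rangle+\partial^*_{\dot z_0}H+\dot H$. The terms $\langle v,\dot a\rangle/\sigma$ in the first and last summands cancel, leaving
$$\frac{\dot w(z_0+v)}{\phi(v)}=\frac{\Pi J}\sigma+\partial_{\dot z_0}^*H,\qquad\sigma\dot z_0=\mathbb E[vJ_1]+\mathbb E[vJ_2]-\dot m\,\mathbb Ef.\tag{12}$$

#### 5.2.3 The case $e^{-2d^{1/6}}\le\delta<\alpha/d^3$

Take $D=1$, $\lambda=\infty$, and $\Pi$ the identity. Then $\sigma=\omega$, $f=h$, $a=0$, and $H=h/\sigma$. Call a spread set *regular* if it has at least $n/2$ points and $\|q'-\phi_{2m}\|_1\le C_0\omega/t$, where $C_0$ is a sufficiently large constant.

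**Stability.** Along the interpolation, this norm changes by at most $Ct/n=Ct\delta\omega\le\omega/t$. By (8), $\|\partial_e^*h\|_{L^1}\le C\sigma/t$ for unit $e$. Then (11) and (12) give
$$\|\dot w\|_1\le\frac1\sigma\Big(\|\dot q\|_1+\Big(1+\frac1\sigma\Big)|\dot m|\frac{C\sigma}t\Big)\le\frac C{n\sigma}=C\delta.$$

**Accuracy.** In this range $t^4\eta\le1$ and $k\ge e^{20t^2}$. Let $A$ be a spread set with at most $k$ points. Cauchy–Schwarz and (9) give
$$\Big\|\sum_{x\in A}(K_x-\phi)\Big\|_1^2\le\sum_{x,y\in A}\Big(\int\frac{K_xK_y}\phi-1\Big)\le ke^{6t^2}+Ck^2\Big(\frac{t^4}d+t^2\eta\Big)\le\frac{Ck^2}{t^2}.$$
Moreover, $\|\phi-\phi_{2\rho\theta}\|_1\le2\rho\le1/t$, and (3) gives $\rho\big|\sum_{x\in A}(x-\theta)\big|\le Ck/t$.

Suppose the sample is spread and satisfies the bounds of Lemma 9. Apply the estimates above to the added and the removed points. Every spread set within distance $k$ of the sample then satisfies
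$$\|q'-\phi_{2\rho\theta}\|_1\le C\omega/t,\qquad|m-\rho\theta|\le C\omega/t,$$
and is therefore regular.

To check (10), note that $\|H\|_{L^1}\le C/t$ by (8). This controls the region $|v|\le4\sqrt d$. By Gaussian tails, the complement contributes at most $C\sqrt d\,e^{-d/2}/\sigma\le1$. Lemma 6 now completes this case. Together with Section 5.2.1, this proves the first bound of Theorem 2.

#### 5.2.4 Arbitrary $\delta<\alpha/d^3$

For very small $\delta$, the sample is too large to be spread. We use truncation in place of the filter, together with the following form of Pisier's construction.

**Lemma 10.** *For every integer $D\ge1$, there is an operator $\Pi$ of norm at most $2D$ on $L^1$ that multiplies Hermite degree $j$ by a scalar $\pi_j$. Here $\pi_j=\mathbb 1\{j=1\}$ for $j\le D$, and $|\pi_j|\le2D\,2^{-j}$ for $j>D$.*

Take this $\Pi$ with $D=\lceil9\log_2t\rceil$, and let $\lambda=t^4\omega\le t^3$. Then $\sup_{j\ge2}\sqrt{j+1}\,|\pi_j|\le t^{-8}$. Since $|f|\le\lambda$, for unit $e$ we have
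$$\|H\|_{L^2}\le t^{-4},\qquad\|\partial_e^*H\|_{L^2}\le t^{-4},\qquad\|\Pi\partial_e^*f\|_{L^2}\le|\mathbb Ef|+\omega.\tag{13}$$

The inputs are now all datasets. Call a dataset *regular* if $\|q-\phi_\vartheta\|_1\le3\omega$ and $|m-\vartheta|\le7t\omega$ for some $\vartheta\in\mathbb R^d$.

**Stability.** Changing one sample moves $q$ by at most $2/n$ in $L^1$ and moves $m$ by at most $6t/n$. So along the interpolation, $\|q-\phi_\vartheta\|_1\le5\omega$ and $|m-\vartheta|\le13t\omega\le1$. Write $h=h_1+h_2$, with $h_2=\phi_\vartheta(m+v)/\phi(v)-1$. Then
$$\|h_1\|_{L^1}\le5\omega,\qquad\|h_2\|_{L^2}^2=e^{|m-\vartheta|^2}-1\le Ct^2\omega^2.$$
By Markov's inequality, $\Pr(U^c)\le Ct^{-4}$. Since $\mathbb Eh=0$,
$$|\mathbb Ef|\le\mathbb E(|h|-\lambda)_+\le\|h_1\|_{L^1}+\|h_2\|_{L^2}^2/\lambda\le C\omega.$$
Splitting at $|\langle v,e\rangle|=D$ gives $\mathbb E[|\langle v,e\rangle|\mathbb 1_{U^c}]\le CDt^{-4}$.

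We can now bound each term of (12). By (7), (11), and (13),
$$\|J_1\|_{L^1}\le\frac Cn,\qquad\|J_2\|_{L^1}\le(1+t^4\omega)\frac{Ct}n\,Dt^{-4}\le\frac Cn,\qquad\|\Pi\partial_{\dot m}^*f\|_{L^2}\le\frac{Ct\omega}n\le\frac Cn.$$
The second identity in (12) gives
$$\sigma|\dot z_0|\le Ct/n+(1+\lambda+C\omega)|\dot m|\le Ct^4/n.$$
Hence $\|\partial_{\dot z_0}^*H\|_{L^2}\le C/(n\sigma)$ by (13). Altogether,
$$\|\dot w\|_1\le\frac{CD}{n\sigma}=C\delta.$$

**Accuracy.** On the event of Lemma 9, every dataset within distance $k$ of the sample is regular with $\vartheta=\rho\theta$, by (8). The first part of (10) follows from (13). For the second part, $\|f\|_{L^1}\le\|h\|_{L^1}\le Ct\omega$, so for unit $e$,
$$|\langle a,e\rangle|\le D\|f\|_{L^1}+\lambda\,\mathbb E[|W|\mathbb 1\{|W|>D\}]\le Ct\sigma.$$
Lemma 6 completes this case. Together with Section 5.2.1, this proves the second bound of Theorem 2. ∎

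## 6 Proofs of the lemmas

*Proof of Lemma 4.* A $(\delta,0)$-DP algorithm is also $(0,\delta)$-DP, so it suffices to treat $\delta=0$.

Let $\Delta(z)=\sup_G|\hat P(G)-p_z(G)|$, where $G$ ranges over preimages under $s$ of half-spaces. This score has sensitivity $1/n$. So drawing $z$ from the parameter ball with density proportional to $e^{-\varepsilon n\Delta(z)/2}$ is $\varepsilon$-DP. The sets $G$ include $\{p_z>p_\theta\}$, so $|\Delta(z)-d_{TV}(p_z,p_\theta)|\le\Delta(\theta)$. The VC inequality gives $\mathbb E\Delta(\theta)\le C\sqrt{d/n}$.

Put $\xi=\Delta(\theta)+d/(\varepsilon n)$, and let $\Theta_j$ be the part of the ball where $\|z-\theta\|\le3j\xi$. By (2), $\Delta\le3\xi$ on $\Theta_1$, and $\Delta\ge(j-1)\xi$ outside $\Theta_j$. By convexity, $\operatorname{vol}\Theta_{j+1}\le(j+1)^d\operatorname{vol}\Theta_1$. For $j\ge4$, the probability of $\Theta_{j+1}\setminus\Theta_j$ is therefore at most $((j+1)e^{-(j-4)/2})^d$. Summing over $j$ gives $\mathbb E\|z-\theta\|\le C\,\mathbb E\xi$. ∎

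*Proof of Lemma 6.* Let $\operatorname{dist}(A)$ be the distance from $A$ to the nearest irregular input. With probability $\min\{1,\delta\operatorname{dist}(A)\}$ draw from $\mu_A$, and otherwise output $0$. On inputs at distance one, the output laws differ by at most $(C+1)\delta$. This proves the claim for datasets.

Subsets of spread sets are spread. By passing through $A\cap A'$, we see that the laws on any two spread sets differ by at most $(C+1)\delta|A\triangle A'|$. It remains to map datasets stably to spread sets.

Discard the samples with $\big||x_i|^2-d\big|>\eta d$. Join two remaining indices if $|\langle x_i,x_j\rangle|>\eta d$. Take the greedy maximal independent set in a uniformly random order. The result is spread, and a spread sample is left unchanged.

By [CHK16, Theorem 1], inserting or deleting a vertex in any graph changes the membership of at most one other vertex in expectation, when the same random order is used. Replacing a sample is one deletion and one insertion, so $\mathbb E|A\triangle A'|\le4$. Convexity of total variation finishes the proof. ∎

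*Proof of Lemma 7.* For fixed $G$, the supremum over $\ell$ is the norm of a symmetric matrix of order $d+1$. It is at most twice the maximum over a fixed $\frac14$-net of size $9^{d+1}$.

Fix $\ell$ in this net. Half-spaces have VC dimension $d+1$. So the class $\{\mathbb 1_G\ell^2\}$ has uniform $L^2$ covering numbers at most $(C/x)^{Cd}$ at scale $x$, relative to the envelope $\ell^2$. By the uniform entropy maximal inequality [vdVW96, Theorem 2.14.1], the expected supremum over $G$ is at most $C\sqrt{d/n}$.

Replacing $X_i$ by $X_i'$ changes this supremum by at most $(\ell(X_i)^2+\ell(X_i')^2)/n$. Its Doob martingale differences are thus conditionally subexponential with norm $C/n$. By Bernstein's inequality, it exceeds its mean by $x$ with probability at most $e^{-cn\min\{x,x^2\}}$. Take $x=C\sqrt{d/n}$ and a union bound over the net. ∎

*Proof of Lemma 8.* Since $\nabla^2V\succeq I/2$, the Bakry–Émery criterion gives $\|F-\mathbb EF\|_{L^4}\le C$ for every $1$-Lipschitz $F$ [BGL14]. Apply this to $\langle g,e\rangle$, and to $\langle R,e\rangle$, which is $\zeta$-Lipschitz and has mean zero.

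Integration by parts gives $\mathbb Egg^\top=I-\mathbb E[Rg^\top]$, which proves the covariance bound. Taking traces and using concentration of $|g|$ proves the bound on $|g|/\sqrt d$.

Finally, let $Y=\langle g,e\rangle$. For bounded $F$ with bounded derivative, integration by parts gives
$$|\mathbb E[F'(Y)-YF(Y)]|=|\mathbb E[\langle R,e\rangle F(Y)]|\le C\zeta\|F\|_\infty.$$
For a continuous test function bounded by one, Stein's equation has a solution with $\|F\|_\infty,\|F'\|_\infty\le C$ [CGS11, Lemma 2.4]. Hence $d_{TV}(Y,W)\le C\zeta$. ∎

*Proof of Lemma 9.* Averaging (9) over $x=y\sim N(0,I)$ gives $(1-\gamma)^{-d}\le e^{5t^2}$. Without the projection, translation invariance therefore gives $\mathbb E\chi^2(q'\,\|\,\phi_{2\rho\theta})\le e^{5t^2}/n$. We also have $\mathbb E|m-\rho\theta|^2=t^2/n$.

The projection changes each of $\mathbb E\|q'-\phi_{2\rho\theta}\|_1$ and $\mathbb E|m-\rho\theta|$ by at most $2e^{-d/2}$. By (7), both expectations are at most $\omega/\sqrt d+2e^{-d/2}\le\omega/(2t)$. Both quantities have bounded differences $6t/n$. McDiarmid's inequality bounds the failure probability by $2\exp(-cn\omega^2/t^4)\le2e^{-cd}=O(\alpha)$. ∎

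*Proof of Lemma 10.* Bernstein's polynomial inequality gives $|Q'(0)|\le2D\max_{[-1/2,1/2]}|Q|$ when $\deg Q\le D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation norm at most $2D$, with $\int Q\,d\nu=Q'(0)$ for all such $Q$.

Let $T_xF(v)=\mathbb EF(xv+\sqrt{1-x^2}\,Z)$, where $Z\sim N(0,I)$. This operator contracts $L^1$ and multiplies Hermite degree $j$ by $x^j$. Take $\Pi=\int T_x\,d\nu(x)$. ∎
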